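# Exact minimax constants of every order for regression operators and their Fréchet derivatives at smooth points of a Gaussian functional design with correlated errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies pointwise estimation of a regression operator on a Hilbert space, and of its Fréchet derivatives, under a Hölder condition of any order $\beta>0$ with constant $L$. The design curves are iid. Their law is Gaussian with polynomially decaying eigenvalues, or has a density with all positive and negative moments relative to such a law. The errors are independent of the design but arbitrarily correlated. At points smoother than the design curves, and in directions with polynomially decaying coefficient tails, the minimax mean squared error for the derivative of order $1\le j<\beta$ is equivalent to $(\kappa_{\beta,j}Lh_n^{\beta-j})^2$, where $h_n$ is the radius of the central ball of Gaussian mass $1/n$. The same holds for $j=0$, up to an additive term no larger than the variance of the average error. The constant $\kappa_{\beta,j}$ solves an extremal problem that does not involve the design, and it is found in closed form for $j=0$ and every integer $\beta$. A local polynomial estimator tuned to the design law attains these bounds.

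*Keywords:* Exact minimax constant, Fréchet derivatives, Functional data, Local polynomial estimation, Long memory, Perfect splines.

## 1. Introduction

Many regression problems have a curve as explanatory variable and no credible parametric form; see [11] for an account of the nonparametric methods in use. Small balls in a function space contain very few observations, so these methods often converge at logarithmic rates. A constant factor in the risk is then worth a power of the sample size, and the best constant becomes as relevant as the best rate.

For finite-dimensional covariates, local polynomials are treated in [9], and the link between pointwise minimax risk and optimal recovery is developed in [8]. Young [25] recently found the exact pointwise risk in dimension $d\to\infty$, $d=o(\ln n)$, under a Hölder condition of order $\beta\le2$ at the estimation point. Long memory errors with random designs are studied in [7]. Yang [24] showed that the integrated minimax rate is the worse of two rates, one determined by the function class and one by the errors.

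For functional covariates, Mas [17] proved logarithmic lower bounds, and rates for Hölder exponents at most one appear in [6, 18]. Local linear estimators are analyzed in [4, 10], first derivatives in [10, 12], and kernel estimators with correlated errors in [3]. Jirak et al. [14] fit polynomials in finitely many coordinates and obtain polynomial rates for infinitely differentiable operators. For finite smoothness, their bound carries a power of the number of coordinates.

The starting point of this article is the work of Benhenni, Hajj Hassan and Su [2]. For fixed designs with correlated errors, they fit a polynomial of degree $p$ in the distance to the estimation point. They state a bias of order $h^{p+1-j}$ for the $j$th derivative, with variance bounds that deteriorate under long memory. Their argument uses an expansion of the operator in powers of the distance. Fréchet differentiability does not provide such an expansion, as an example in Section 2 shows.

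We obtain this order of bias for the Fréchet derivatives themselves, together with the smallest possible constant, for all orders of smoothness and differentiation. The setting is an iid design of Gaussian type with polynomial eigenvalue decay, and a point and direction that satisfy the smoothness conditions of Section 3.1. In this setting, correlation between the errors has no first order effect on the estimation of derivatives. We know of no earlier exact constant for functional regression with $\beta>2$.

Several classical ideas are used: exponential tilting of small balls [16], the integration by parts behind average derivative estimators [13], duality in optimal recovery [19], and perfect B-splines [21]. The closed form of the constant rests on the fact, proved below, that radial extension preserves Hölder seminorms exactly. Equivalences of norms for radial functions can be found in [20, 22].

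Section 2 defines the estimator, and Section 3 contains the assumptions and results. Examples follow in Section 4 and comments in Section 5. The proofs are in the Appendix.

## 2. Estimation of the operator and of its Fréchet derivatives

Let $H$ be an infinite-dimensional separable real Hilbert space. We observe
$$Y_i=r(X_i)+\varepsilon_i,\qquad i\in\{1,\dots,n\},$$
where the curves $\mathbf X=(X_1,\dots,X_n)$ are iid. The errors are independent of $\mathbf X$, centered and of unit variance. Their covariance matrix $\mathbf V_n$ is otherwise arbitrary.

Write $\beta=p+\alpha$, with $p\ge0$ an integer and $\alpha\in(0,1]$. For a $p$ times Fréchet differentiable function on a Hilbert space, set
$$[f]_\beta=\sup_{y\ne y'}\frac{\|D^pf(y)-D^pf(y')\|}{\|y-y'\|^\alpha},$$
where multilinear forms carry the operator norm. Fix $x\in H$ and $L,L_0>0$, and let
$$\mathcal H=\{r:\ [r]_\beta\le L,\ \|D^kr(x)\|\le L_0\text{ for }1\le k\le p\}.$$
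For $j\in\{0,\dots,p\}$ and a unit vector $u$, the target is $r_j=D^jr(x)[u^j]$, where $u^j$ stands for $j$ copies of $u$. Put $\delta_j=1$ if $j=0$ and $\delta_j=0$ otherwise.

Polynomials in $\|X_i-x\|$ do not suffice for this problem. Take orthonormal vectors $e,e'$, the linear operator $r(y)=\langle y-x,e\rangle$, and the design
$$x_i=x+t_i\{\cos(\ln t_i)e+\sin(\ln t_i)e'\},\qquad t_i=i/n.$$
With the uniform kernel, $p=1$ and $nh\to\infty$, the assumptions of Theorem 1 in [2] hold. Yet the bias of the fitted intercept is
$$\int_0^1(4-6v)\,hv\cos(\ln hv)\,dv+o(h)=\frac h5\{\sin(\ln h)-\cos(\ln h)\}+o(h),$$
which is not $O(h^2)$.

We instead estimate radial derivatives on a sphere where data are available, and extrapolate to its center. Let $\mathcal E$ be the space of functions $F(t,y)$ on $\mathbb R\times\mathbb R^{p+2}$ that depend on $y$ only through $|y|$ and satisfy $[F]_\beta<\infty$. Define
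$$\kappa_{\beta,j}=\sup\{\partial_t^jF(0,0):\ F\in\mathcal E,\ [F]_\beta\le1,\ F(t,y)=0\text{ for }|y|\ge1\}.\tag{1}$$
Let $\Lambda_{t,k}F=\partial_{y_1}^kF(t,\mathbf e)$, with $\mathbf e=(1,0,\dots,0)$, and fix $\eta\in(0,1/2)$. By Lemma 2 in the Appendix, there are finitely many nodes $t_l$ and coefficients $c_{lk}$, depending only on $(\beta,j,\eta)$, such that
$$\Big|\partial_t^jF(0,0)-\sum_l\sum_{k=0}^pc_{lk}\Lambda_{t_l,k}F\Big|\le(\kappa_{\beta,j}+\eta)[F]_\beta\qquad\text{for all }F\in\mathcal E.\tag{2}$$

The estimator uses an orthogonal projection $\Pi$ of rank $M$, positive numbers $b,h,s,T$, and a positive function $q$, all specified in Section 3.1. For Gaussian designs, $q=1$. At a node $t$, set
$$Z_i=\Pi(X_i-x-thu),\qquad K_i=\frac{\min\{1,e^{-s(\|Z_i\|^2-b^2)/2}\}}{q(X_i)},\qquad \widehat m=\frac{\sum_iK_iZ_i}{\sum_iK_i}.$$
Let $\widehat P$ minimize $\sum_iK_i\{Y_i-P(Z_i)\}^2$ over the polynomials of degree at most $2p$ on $\Pi H$. Define
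$$\widehat G_k(t)=\frac1{\sum_iK_i}\sum_iK_i\sum_{d=0}^{p-k}\frac{(-1)^d}{d!}D^{k+d}\widehat P(Z_i)[(Z_i-\widehat m)^k,\widehat m^d],\tag{3}$$
$$\widehat r_j=h^{-j}\sum_l\sum_{k=0}^pc_{lk}\widehat G_k(t_l)=\sum_{i=1}^nw_iY_i.\tag{4}$$
As a safeguard, if one of the fits is not unique or if $\sum_i|w_i|>T$, we reset every $w_i$ to $\delta_j/n$. The weights depend only on $\mathbf X$. Taking $F=1$ in (2) shows that $\sum_iw_i=\delta_j$ in all cases.

## 3. Asymptotic performance

### 3.1. Notations and assumptions

Let $P_0=\mathcal N(\mu,\Sigma)$ be a Gaussian law on $H$. Its covariance has an orthonormal eigenbasis $(e_k)$, with nonincreasing positive eigenvalues $(\lambda_k)$.

**(A1)** $\lambda_k\asymp k^{-a}$ for some $a>1$.

**(A2)** The law of $X_1$ has a positive density $q$ relative to $P_0$, and $\int q^\theta dP_0<\infty$ for every real $\theta$.

**(A3)** As $N\to\infty$, for some $c_0>0$,
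$$\sum_{k>N}\langle x-\mu,e_k\rangle^2=o(N^{1-a}),\qquad\sum_{k>N}\langle u,e_k\rangle^2=O(N^{-c_0}).$$

The first part of (A3) says that $x-\mu$ is smoother than the centered design curves. It holds throughout the Cameron–Martin space. When $j=0$, the direction is immaterial and we take $u=e_1$.

Let $\varphi(h)=P_0\{y:\|y-\mu\|\le h\}$, and define $h_n$ by $n\varphi(h_n)=1$. Lemma 1 gives $h_n\asymp(\ln n)^{-(a-1)/2}$. We choose
$$b=(1+\eta)h_n,\qquad h=(1+2\eta)h_n,\qquad M=\lceil e^{\sqrt{\ln n}}\rceil,\qquad T=e^{(\ln n)^{3/4}}.$$
The number $s$ solves $\sum_k\lambda_k/(1+s\lambda_k)=h^2$, and $\Pi$ projects onto the span of $e_1,\dots,e_M$.

The errors enter through
$$v_n=\operatorname{var}\Big(\frac1n\sum_i\varepsilon_i\Big),\qquad v_n^*=\min\Big\{\mathbf z^\top\mathbf V_n\mathbf z:\sum_iz_i=1\Big\}.$$
Finally, set
$$R_{n,j}=\inf_{\tilde r}\sup_{r\in\mathcal H}E(\tilde r-r_j)^2,\qquad\Theta_{n,j}=(\kappa_{\beta,j}Lh_n^{\beta-j})^2.$$
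The infimum is over all estimators, which may depend on the laws of the design and of the errors.

### 3.2. Asymptotic results

We first give the bias and the variance conditionally on the design.

**Theorem 1.** *Under (A1)–(A3), for every $\beta>0$, $j\in\{0,\dots,p\}$ and fixed $\eta\in(0,1/2)$,*
$$\sup_{r\in\mathcal H}E\{E(\widehat r_j\mid\mathbf X)-r_j\}^2\le\{(\kappa_{\beta,j}+\eta)Lh^{\beta-j}\}^2\{1+o(1)\}.$$

**Theorem 2.** *Under the same assumptions, there is $c>0$ such that, uniformly in $\mathbf V_n$,*
$$E\,|\operatorname{var}(\widehat r_j\mid\mathbf X)-\delta_jv_n|=O(n^{-c}).$$

The main result shows that no estimator has a smaller constant.

**Theorem 3.** *Under (A1)–(A3), for every $\beta>0$ and $j\in\{0,\dots,p\}$,*
$$\Theta_{n,j}\{1+o(1)\}\le R_{n,j}\le\Theta_{n,j}\{1+o(1)\}+\delta_jv_n.$$
*The upper bound is attained by (4) when $\eta=\eta_n\to0$ slowly enough. If the errors are jointly Gaussian, then also $R_{n,0}\ge(\Theta_{n,0}+v_n^*)\{1+o(1)\}$.*

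In particular, $R_{n,j}\sim\Theta_{n,j}$ for $j\ge1$, without stationarity or any decay of the error covariances. The next result evaluates the constant for the operator itself.

**Theorem 4.** *For every $\beta>0$,*
$$\kappa_{\beta,0}=\sup\{g(0):\ g:\mathbb R\to\mathbb R,\ [g]_\beta\le1,\ g=0\text{ outside }(-1,1)\}.\tag{5}$$
*Moreover, $0<\kappa_{\beta,j}\le\kappa_{\beta-j,0}$, and $\kappa_{\beta,0}=1$ for $\beta\le1$. If $\beta$ is an integer, then*
$$\kappa_{\beta,0}=\frac1{\beta!}\Big\{1+2\sum_{i=1}^{\lfloor\beta/2\rfloor}(-1)^i\cos^\beta\frac{i\pi}{\beta+1}\Big\}.\tag{6}$$
*In that case, let $Q$ be the polynomial in $t^{\beta-1}/(\beta-1)!+\operatorname{span}(t^{\beta-2},t^{\beta-4},\dots)$ that vanishes at $\cos\{i\pi/(\beta+1)\}$ for $1\le i\le\lfloor\beta/2\rfloor$. Then (2) holds for $j=0$, even with $\eta=0$, with the single node $0$ and the coefficients $c_k=(-1)^kQ^{(\beta-1-k)}(1)$.*

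The usual memory conditions leave the risk unchanged.

**Corollary 1.** *Assume (A1)–(A3). Let the errors be stationary, with an autocovariance $\rho_\varepsilon$ that is absolutely summable or is $O(|k|^{-\gamma})$ for some $\gamma>0$. Then, for all $j\in\{0,\dots,p\}$,*
$$R_{n,j}\sim(\kappa_{\beta,j}Lh_n^{\beta-j})^2\asymp(\ln n)^{-(a-1)(\beta-j)}.$$

The term $v_n$ cannot be removed in general.

**Corollary 2.** *Assume (A1)–(A3). If the errors are stationary and Gaussian with $\rho_\varepsilon(k)=\{\ln(e+|k|)\}^{-\gamma}$, $\gamma>0$, then*
$$R_{n,0}\sim(\kappa_{\beta,0}Lh_n^\beta)^2+(\ln n)^{-\gamma}.$$

Within this family, memory affects the leading term exactly when $\gamma\le(a-1)\beta$.

## 4. Examples

The first values in (6) are as follows.

| $\beta$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa_{\beta,0}$ | $1$ | $1/4$ | $(2-\sqrt2)/12$ | $(8-3\sqrt5)/192$ |

For $\beta=3$, the estimator of $r(x)$ is
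$$\widehat G_0(0)-\Big(1-\frac{\sqrt2}4\Big)\widehat G_1(0)+\Big(\frac12-\frac{\sqrt2}4\Big)\widehat G_2(0).$$

Let $H=L^2[0,1]$, and let the design curves be Brownian motions started at zero, possibly with a bounded measurable drift depending on time and state. Take Wiener measure as $P_0$. Then (A1) holds with $a=2$, and (A2) follows from Girsanov's theorem. Condition (A3) holds if $x$ and $u$ are absolutely continuous, vanish at zero and have square integrable derivatives. Since $\ln\varphi(h)\sim-1/(8h^2)$ (see [15]), the errors of Corollary 1 give
$$R_{n,j}\sim\kappa_{\beta,j}^2L^2(8\ln n)^{-(\beta-j)}.$$

## 5. Further comments

The minimax statements concern the risk averaged over a random design. For each fixed $r$, Theorems 1 and 2 also bound the conditional mean squared error in probability, but they make no claim about arbitrary fixed designs.

For fixed $\eta$, the estimator needs neither $L$, $L_0$ nor $\mathbf V_n$. It does use the design law, through $\Pi$, $q$, $h_n$ and $s$. We have not studied data-driven tuning or finite-sample behavior.

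The lower bounds in Theorem 3 do not use (A3). The upper bound does, and (A3) excludes a typical draw from the design law, so the exact constant at such a point is not determined here. For $j\ge1$, the constant is characterized by (1), and we do not give a closed form.

## Appendix

The positive constants $c,C$ may change from line to line. They may depend on $\eta$ and the other fixed quantities, but not on $n$, on $r\in\mathcal H$ or on the error law. Inequalities are meant for large $n$. We often use $M^C\le T=n^{o(1)}$ and $M^{-c}=o(h^\beta)$.

We use the following facts about Gaussian measures [5]. They are log-concave. For a centered one, translating a symmetric convex set does not increase its mass (Anderson's inequality). An $\ell$-Lipschitz function of a standard normal vector has variance at most $\ell^2$, and falls $z$ below its mean with probability at most $e^{-z^2/(2\ell^2)}$.

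**Lemma 1.** *Under (A1), $h_n\asymp(\ln n)^{-(a-1)/2}$ and $sh^2\asymp s^{1/a}\asymp\ln n$. Moreover, $\varphi\{(1+\eta)h_n\}\ge n^{-1+c}$ and $\varphi\{(1-\eta)h_n\}\le n^{-1-c}$.*

**Proof.** As $\sigma\to\infty$, (A1) gives
$$\Psi(\sigma):=\frac12\sum_k\ln(1+\sigma\lambda_k)\asymp\sigma^{1/a},\qquad2\Psi'(\sigma)=\sum_k\frac{\lambda_k}{1+\sigma\lambda_k}\asymp\sigma^{1/a-1}.$$
Since $\int e^{-\sigma\|y-\mu\|^2/2}dP_0=e^{-\Psi(\sigma)}$, Markov's inequality yields
$$\varphi(z)\le\exp\{\sigma z^2/2-\Psi(\sigma)\}.\tag{7}$$
Taking for $\sigma$ a small multiple of $z^{-2a/(a-1)}$ gives $-\ln\varphi(z)\ge cz^{-2/(a-1)}$ for small $z$.

Conversely, choose $\sigma$ with $2\Psi'(\sigma)=z^2/2$. Under the law with density $e^{\Psi(\sigma)-\sigma\|y-\mu\|^2/2}$ relative to $P_0$, the mean of $\|y-\mu\|^2$ is $z^2/2$. The ball of radius $z$ therefore has mass at least $1/2$ under this law, and $\varphi(z)\ge e^{-\Psi(\sigma)}/2$. Hence $-\ln\varphi(z)\asymp z^{-2/(a-1)}$, which gives the orders of $h_n$ and $s$.

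It also gives $\varphi(Ch_n)\ge n^{-1/2}$ for some $C>2$. The function $\ln\varphi$ is concave. It thus lies above its chord on $[h_n,Ch_n]$, and below the extension of that chord to the left of $h_n$. This proves the last two bounds. $\square$

**Lemma 2.** *We have $0<\kappa_{\beta,j}\le1$, and for every $\eta>0$ there is a finite family satisfying (2).*

**Proof.** Let $F$ be feasible in (1). Every point is within distance one of a point where all derivatives of $F$ up to order $p$ vanish. Thus $\|D^kF\|\le1$ everywhere for $0\le k\le p$. Positivity of $\kappa_{\beta,j}$ follows by taking a small multiple of $t^j$ times a smooth radial cutoff.

Let $(t_l)$ be a dense sequence of distinct reals. Let $\mathcal E_N\subset\mathcal E$ be the common kernel of the $\Lambda_{t_l,k}$ with $l\le N$ and $k\le p$, and put
$$\kappa^{(N)}=\sup\{\partial_t^jF(0,0):F\in\mathcal E_N,\ [F]_\beta\le1\}.$$
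A polynomial $F\in\mathcal E_{p+1}$ of degree at most $p$ is zero. Indeed, $z\mapsto F(t_l,z\mathbf e)$ has a zero of order $p+1$ at $1$, so $F(t_l,\cdot)=0$ for $p+1$ values of $t_l$.

Now let $F\in\mathcal E_{p+1}$ with $[F]_\beta\le1$. Split $F$ into its Taylor polynomial of degree $p$ at the origin, which belongs to $\mathcal E$, and a remainder. The functionals defining $\mathcal E_{p+1}$ are uniformly bounded on the remainder, hence on the polynomial. By the injectivity just shown, the coefficients of the polynomial are uniformly bounded.

By the Arzelà–Ascoli theorem, near maximizers for $\kappa^{(N)}$ therefore have a subsequence converging locally in $C^p$. The limit $F\in\mathcal E$ satisfies $[F]_\beta\le1$, $\partial_t^jF(0,0)=\lim_N\kappa^{(N)}$, and $\Lambda_{t,k}F=0$ for all $t$ and all $k\le p$. Differentiating in $t$ and using rotation invariance, we see that all derivatives of order at most $p$ vanish on $\{|y|=1\}$.

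Consequently $F\mathbf 1_{\{|y|\le1\}}$ is $C^p$. Its seminorm is at most one, because a segment joining the two sides of the cylinder crosses it. This function is feasible in (1), so $\lim_N\kappa^{(N)}\le\kappa_{\beta,j}$.

Choose $N\ge p+1$ with $\kappa^{(N)}\le\kappa_{\beta,j}+\eta$. By the Hahn–Banach theorem, the restriction of $F\mapsto\partial_t^jF(0,0)$ to $\mathcal E_N$ extends to a linear functional on $\mathcal E$ bounded by $(\kappa_{\beta,j}+\eta)[F]_\beta$. The difference of the two functionals vanishes on $\mathcal E_N$. It is therefore a linear combination of the $\Lambda_{t_l,k}$ with $l\le N$. $\square$

Fix a node $t$. Regard $Z=\Pi(X-x-thu)$ as a function of $X\in H$, and put $\mu_t=\Pi(\mu-x-thu)$. Let $\nu$ be the probability measure given by
$$\frac{d\nu}{dP_0}=Ae^{-s(\|Z\|^2-b^2)/2}.$$
Completing squares shows that, under $\nu$, $Z\sim\mathcal N(m,S)$ with
$$m=(I+s\Sigma)^{-1}\mu_t,\qquad S=\Pi\Sigma(I+s\Sigma)^{-1},$$
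and that
$$2\ln A=\sum_{k\le M}\ln(1+s\lambda_k)+s\langle m,\mu_t\rangle-sb^2.$$
Under $\nu$, the component $(I-\Pi)X$ is independent of $Z$ and has the same law as under $P_0$. Write $\nu g=\int g\,d\nu$ and $\widehat\nu g=An^{-1}\sum_iK_ig(X_i)$.

**Lemma 3.** *We have $\|m\|=o(h)$, $\operatorname{tr}S\sim h^2$ and $\|S\|=o(h^2)$. For all $g\in L^4(\nu)$,*
$$E(\widehat\nu g-\nu g)^2+\frac{A^2}nE\{K_1^2g(X_1)^2\}\le n^{-c}\|g\|_{L^4(\nu)}^2.$$

**Proof.** The claims on $S$ follow from $\sum_{k>M}\lambda_k=o(h^2)$ and $\|S\|\le1/s$. With $z_k=\langle\mu-x,e_k\rangle$,
$$\|m\|^2\le\langle m,\mu_t\rangle\le2\sum_k\frac{z_k^2}{1+s\lambda_k}+2t^2h^2\sum_k\frac{\langle u,e_k\rangle^2}{1+s\lambda_k}.$$
The last sum tends to zero. With $N=s^{1/a}$, the first sum is at most $\sum_{k>N}z_k^2+Cs^{-1}\sum_{k\le N}k^az_k^2$. By (A3) and summation over dyadic blocks, this is $o(N^{1-a})=o(h^2)$.

Thus $\|m\|=o(h)$ and $s\langle m,\mu_t\rangle=o(\ln n)$. By (7) and Lemma 1,
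$$A\le n^{o(1)}/\varphi(b)\le n^{1-c}.$$

Under $\nu$, $\|Z\|$ is an $s^{-1/2}$-Lipschitz function of a standard normal vector, and its second moment is equivalent to $h^2$. Its mean is therefore equivalent to $h$. As $h-b=\eta h_n$, concentration gives $\nu(\|Z\|<b)\le n^{-c}$.

Let $\omega=\min(A,d\nu/dP_0)$. Then $AK_i=\omega(X_i)/q(X_i)$, and $\omega=d\nu/dP_0$ on $\{\|Z\|\ge b\}$. Hence
$$|E\widehat\nu g-\nu g|\le\int_{\|Z\|<b}|g|\,d\nu\le n^{-c}\|g\|_{L^4(\nu)}.$$
Let $\theta\ge2$ have conjugate exponent $\theta'$. Hölder's inequality, (A2) and the bound $\omega^{2\theta'}\le A^{2\theta'-1}d\nu/dP_0$ give
$$A^2E\{K_1^2g(X_1)^2\}=\int\frac{\omega^2g^2}q\,dP_0\le C_\theta A^{1+1/\theta}\|g\|_{L^4(\nu)}^2.$$
For a large fixed $\theta$, $A^{1+1/\theta}\le n^{1-c}$. This bounds the second term in the lemma, which in turn bounds the variance of $\widehat\nu g$. $\square$

For $r\in\mathcal H$, put $f=r-r(x)$. Then $\|D^kf(y)\|\le C(1+\|y-x\|)^\beta$ for $0\le k\le p$. On $\Pi H$, define
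$$\bar f(y)=\int f\{\Pi x+y+(I-\Pi)X\}\,dP_0(X).$$
We have $[\bar f]_\beta\le L$. The conditional mean of $f(X)$ given $Z$ under $\nu$ is $f_t(Z):=\bar f(th\Pi u+Z)$. Let $W\sim\mathcal N(0,S)$, and note that $S$ does not depend on the node. Write $\widehat G_k(t;f)$ for (3) computed from the responses $f(X_i)$.

**Lemma 4.** *For each $r\in\mathcal H$, there is an event $\Omega$, determined by $\mathbf X$ and of probability at least $1-n^{-c}$, on which the safeguard is not used, $\sum_iw_i^2\le n^{-c}$, and*
$$\widehat G_k(t;f)=E\,D^k\bar f(th\Pi u+W)[W^k]+o(h^\beta)\tag{8}$$
*for every node $t$ and every $k\le p$. The remainder is uniform over $\Omega$ and $\mathcal H$.*

**Proof.** It suffices to treat one node. Let $\boldsymbol\psi$ be the vector of the products of normalized Hermite polynomials, of total degree at most $2p$, in the standardized coordinates of $Z$. Its components number at most $M^C$. They are orthonormal in $L^2(\nu)$, bounded in $L^8(\nu)$, and include the constant $1$.

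Consider the coordinates of $Z$ and the functions
$$\psi\psi',\qquad f\psi,\qquad Z^\sigma\partial^\tau\psi,$$
where $\psi,\psi'$ are components of $\boldsymbol\psi$ and $\sigma,\tau$ are multi-indices of length at most $p$. There are at most $M^C$ such functions. Their $L^4(\nu)$ norms are at most $M^C$, because $S_{kk}^{-1}=s+\lambda_k^{-1}\le M^C$ for $k\le M$.

By Lemma 3, Markov's inequality and a union bound, there is an event $\Omega$ of probability at least $1-n^{-c}$ on which $|\widehat\nu g-\nu g|\le n^{-c}$ for all these functions, and
$$A^2n^{-2}\sum_iK_i^2|\boldsymbol\psi(Z_i)|^2\le n^{-c}.\tag{9}$$

We work on $\Omega$. The matrix $\boldsymbol\Gamma=\widehat\nu(\boldsymbol\psi\boldsymbol\psi^\top)$ is within $n^{-c}$ of the identity, so the fit is unique. Also $\|\widehat m-m\|\le n^{-c}$. Let $P^*$ be the $L^2(\nu)$ projection of $f$ on the polynomials in $Z$ of degree at most $2p$. The coefficient vector $\boldsymbol\Gamma^{-1}\widehat\nu(f\boldsymbol\psi)$ of $\widehat P$ is within $n^{-c}$ of the coefficient vector $\nu(f\boldsymbol\psi)$ of $P^*$. Consequently
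$$\widehat\nu(Z^\sigma\partial^\tau\widehat P)/\widehat\nu1=\nu(Z^\sigma\partial^\tau P^*)+O(n^{-c}).$$

Let $\phi$ be the density of $\mathcal N(m,S)$ on $\Pi H$. The function $U=(-1)^{|\tau|}\partial^\tau(z^\sigma\phi)/\phi$ is a polynomial of degree at most $2p$. Integration by parts gives the exact identity
$$\nu(Z^\sigma\partial^\tau P^*)=\nu(UP^*)=\nu(Uf)=\nu(Uf_t)=\nu(Z^\sigma\partial^\tau f_t).$$

In coordinates, (3) is a sum of at most $M^C$ terms $\widehat\nu(Z^\sigma\partial^\tau\widehat P)/\widehat\nu1$. Each is multiplied by a bounded coefficient and a monomial in $\widehat m$ of degree at most $p$. Therefore
$$\widehat G_k(t;f)=\sum_{d=0}^{p-k}\frac{(-1)^d}{d!}E\,D^{k+d}f_t(m+W)[W^k,m^d]+O(n^{-c}).$$
By Taylor's formula at $m+W$ with increment $-m$, the sum differs from $E\,D^kf_t(W)[W^k]$ by at most $L\|m\|^{\beta-k}E\|W\|^k=o(h^\beta)$. This proves (8).

Finally, the weight of $Y_i$ in (3) is $An^{-1}K_i\boldsymbol\psi(Z_i)^\top\boldsymbol\Gamma^{-1}\boldsymbol\ell$. Here $\boldsymbol\ell$ is obtained by replacing $\widehat P$ with $\boldsymbol\psi$ in (3), and $|\boldsymbol\ell|\le M^C$ on $\Omega$. The absolute values of these weights sum to at most $M^C(\widehat\nu1\cdot\operatorname{tr}\boldsymbol\Gamma)^{1/2}$, which is bounded by a power of $M$. By (9), their squares sum to at most $n^{-c}$. Since $h^{-j}\le M$, bounds of the same form hold for the $w_i$. $\square$

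**Proof of Theorem 1.** Let $W_1,\dots,W_{p+2}$ be independent copies of $W$. Define
$$J(t,y)=th\Pi u+\sum_iy_iW_i,\qquad F(t,y)=E\bar f\{J(t,y)\}.$$
Since $\sum_iy_iW_i$ has the law of $|y|W$, the function $F$ belongs to $\mathcal E$. Moreover, $[F]_\beta\le L\,E\|J\|^\beta$.

The Gram matrix of $\Pi u,W_1/h,\dots,W_{p+2}/h$ has a mean tending to the identity. Its entries have variances $O(\|S\|/h^2)=o(1)$. Thus $\|J\|/h\to1$ in probability. All moments of $\|J\|/h$ are bounded, so
$$[F]_\beta\le Lh^\beta\{1+o(1)\}.$$

The main term in (8) equals $\Lambda_{t,k}F$. Under $P_0$, each moment of positive order of $\|(I-\Pi)(X-x)\|$ is $O(M^{-c})$. Also $\|u-\Pi u\|=O(M^{-c})$. The local Hölder continuity and polynomial growth of $D^jf$ then give
$$h^{-j}\partial_t^jF(0,0)=D^j\bar f(0)[(\Pi u)^j]=D^jf(x)[u^j]+O(M^{-c}).$$

Because $\sum_iw_i=\delta_j$, the conditional bias is $B=\sum_iw_if(X_i)-D^jf(x)[u^j]$. By (2) and (8), on $\Omega$,
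$$|B|\le(\kappa_{\beta,j}+\eta)Lh^{\beta-j}\{1+o(1)\}.$$

On the complement we use $|B|\le T\max_i|f(X_i)|+L_0$. By (A2), $\|X_1\|$ has all moments, so for every $\theta\ge1$,
$$E\max_i|f(X_i)|^4\le\{nE|f(X_1)|^{4\theta}\}^{1/\theta}\le C_\theta n^{1/\theta}.$$
Hence $EB^4\le n^{o(1)}$. The Cauchy–Schwarz inequality gives $EB^2\mathbf 1_{\Omega^c}\le n^{-c}=o(h^{2\beta})$. $\square$

**Proof of Theorem 2.** Lemma 4 with $r=0$, together with the safeguard, gives $E|\mathbf w|^2\le n^{-c}+T^2\Pr(\Omega^c)$. This is $O(n^{-c})$ after decreasing $c$.

The vector $\tilde{\mathbf w}=\mathbf w-\delta_j\mathbf 1/n$ is exchangeable and its coordinates sum to zero. Hence
$$E\tilde{\mathbf w}\tilde{\mathbf w}^\top=\frac{E|\tilde{\mathbf w}|^2}{n-1}\Big(\mathbf I-\frac1n\mathbf 1\mathbf 1^\top\Big).$$
Since $\operatorname{tr}\mathbf V_n=n$ and $|\tilde{\mathbf w}|\le|\mathbf w|$, the variable $D=\tilde{\mathbf w}^\top\mathbf V_n\tilde{\mathbf w}$ satisfies $ED\le2E|\mathbf w|^2$. The conditional variance is $\mathbf w^\top\mathbf V_n\mathbf w$. As $v_n\le1$,
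$$|\mathbf w^\top\mathbf V_n\mathbf w-\delta_jv_n|\le2\sqrt D+D.$$
Taking expectations completes the proof. $\square$

**Proof of Theorem 3.** For the upper bound, add the bounds of Theorems 1 and 2, and let $\eta\to0$ by a diagonal argument.

For the lower bound, let $F(t,y)=F_0(t,|y|)$ be feasible in (1). For $y\in H$, put $y^\perp=y-\langle y,u\rangle u$ and $\tilde F(y)=F_0(\langle y,u\rangle,\|y^\perp\|)$.

Any $p+2$ vectors of $H$ lie in a subspace $\mathbb Ru\oplus E$, with $E\perp u$ and $\dim E=p+2$. On this subspace, $\tilde F$ is an isometric copy of $F$. The multilinearity of the directional derivatives of order at most $p$, their bounds, and their Taylor and Hölder inequalities each involve at most $p+2$ vectors. They therefore pass from $F$ to $\tilde F$. So $\tilde F$ is $p$ times Fréchet differentiable, with $[\tilde F]_\beta\le1$ and $\|D^k\tilde F\|\le1$.

Set $h_-=(1-2\eta)h_n$ and $f_n(y)=Lh_-^\beta\tilde F\{(y-x)/h_-\}$. For large $n$, $\vartheta\pm f_n\in\mathcal H$ for every real $\vartheta$. The function $f_n$ vanishes outside $\mathcal C=\{y:\|(y-x)^\perp\|\le h_-\}$.

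By the min-max principle, the $k$th eigenvalue of the compression of $\Sigma$ to $u^\perp$ is at least $\lambda_{k+1}$. Let $(\zeta_k)$ be independent standard normal variables. Anderson's inequality, the bound $(1-2\eta)^2+\eta^2\le(1-\eta)^2$ and Lemma 1 give
$$P_0(\mathcal C)\le\Pr\Big(\sum_{k\ge2}\lambda_k\zeta_k^2\le h_-^2\Big)\le\frac{\varphi\{(1-\eta)h_n\}}{\Pr(\lambda_1\zeta_1^2\le\eta^2h_n^2)}\le n^{-1-c}.$$
By (A2) and Hölder's inequality with a large exponent, $\Pr(X_1\in\mathcal C)=o(1/n)$. The event $\mathcal A$ that no $X_i$ lies in $\mathcal C$ thus has probability tending to one.

Take the prior $r=\vartheta+\xi f_n$, where $\xi$ is a uniform random sign and $\vartheta\sim\mathcal N(0,\tau^2)$ is independent of it. On $\mathcal A$, the responses are $\vartheta+\varepsilon_i$ and do not depend on $\xi$. The Bayes risk of any estimator $\tilde r$ is therefore at least
$$\Pr(\mathcal A)\{Lh_-^{\beta-j}\partial_t^jF(0,0)\}^2+E\{(\tilde r-\delta_j\vartheta)^2\mathbf 1_{\mathcal A}\}.$$
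Drop the second term and let $n\to\infty$. Then take the supremum over $F$ and let $\eta\to0$. This proves the first lower bound.

If $j=0$ and the errors are Gaussian, the posterior variance of $\vartheta$ on $\mathcal A$ is
$$\min_{\mathbf z}\Big\{\tau^2\Big(1-\sum_iz_i\Big)^2+\mathbf z^\top\mathbf V_n\mathbf z\Big\}=\frac{\tau^2v_n^*}{\tau^2+v_n^*}.$$
Letting $\tau\to\infty$ for fixed $n$ adds $\Pr(\mathcal A)v_n^*$ to the bound. $\square$

**Lemma 5.** *Let $g$ be an even function on $\mathbb R$ with $[g]_\beta\le1$. In every finite dimension, $f(y)=g(|y|)$ satisfies $[f]_\beta\le1$.*

**Proof.** The case $p=0$ is immediate, so let $p\ge1$. We use three classical results.

- A smooth even function is a smooth function of the square of its argument [23].
- A symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal [1].
- Lagrange's formula: if $\phi,\psi$ are analytic near $t$ and $z=t+\zeta\phi(z)$, then for small $\zeta$,
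$$\sum_{k\ge0}\frac{\zeta^k}{k!}(\phi^k\psi)^{(k)}(t)=\frac{\psi(z)}{1-\zeta\phi'(z)}.$$

*Step 1.* We show that, for smooth even $g$ and $k\ge1$,
$$\|D^kf(y)\|\le\|g^{(k)}\|_\infty.\tag{10}$$
It suffices to bound $D^kf(y)[v^k]$ for unit $v$. By continuity, scaling and a change of sign, we may assume $|y|=1$ and $t=\langle y,v\rangle\in[0,1]$.

Along the line through $y$ with direction $v$, the norm is $N(z)=(z^2+1-t^2)^{1/2}$, and $y$ corresponds to $z=t$. The Taylor polynomial of $g$ of degree $k-1$ at zero is even. Its composition with $N$ is thus a polynomial of degree less than $k$. Differentiating the integral remainder $k$ times gives
$$D^kf(y)[v^k]=t^kg^{(k)}(1)+k\int_0^1g^{(k)}(w)\gamma_k(w)\,dw,\qquad\gamma_k(w)=\frac{\{(N-w)^{k-1}\}^{(k)}(t)}{k!}.\tag{11}$$

For $0\le w<1$, apply Lagrange's formula with $\phi=N-w$ and $\psi=1/\phi$. The quantity $d=N(z)-w$ solves
$$(1-\zeta^2)d^2+2(w-t\zeta)d-(1-w^2)=0.$$
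With $\Delta=(1-tw\zeta)^2-(1-t^2)(1-w^2)\zeta^2$, it follows that
$$N(z)-\zeta z=(1-\zeta^2)d+w-t\zeta=\sqrt\Delta,\qquad\frac1d=\frac{w-t\zeta+\sqrt\Delta}{1-w^2}.$$
As $N'(z)=z/N(z)$, we obtain
$$\sum_{k\ge0}\gamma_k(w)\zeta^k=\frac{1+w/d}{\sqrt\Delta}=\frac1{1-w^2}\bigg[w+\Big\{1-\frac{(1-t^2)(1-w^2)\zeta^2}{(1-tw\zeta)^2}\Big\}^{-1/2}\bigg].$$
All coefficients on the right are nonnegative. Hence (11) integrates $g^{(k)}$ against a positive measure.

The computation leading to (11) also applies to $g(w)=w^k/k!$ on $[0,\infty)$. The mass of this measure is therefore $(N^k)^{(k)}(t)/k!$. Lagrange's formula with $\phi=N$ and $\psi=1$ shows that these masses have generating function
$$\frac1{1-\zeta^2}\Big[1+t\zeta\{1-(1-t^2)\zeta^2\}^{-1/2}\Big].$$
The even coefficients equal one. The odd coefficients vanish if $t=0$. Otherwise they are partial sums of the nonnegative binomial series for $t\{1-(1-t^2)\}^{-1/2}=1$. This proves (10).

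*Step 2.* We use the classical interpolation between bounded and Lipschitz functions. Let $[g]_\beta\le1$, and fix $y,y'$ at distance $\delta>0$. Put $\lambda=\alpha\delta^{\alpha-1}$ and
$$\epsilon=\sup_{z\ge0}(z^\alpha-\lambda z)=(1-\alpha)\delta^\alpha.$$
The function $z\mapsto\inf_{z'}\{g^{(p)}(z')+\lambda|z-z'|\}+\epsilon/2$ is $\lambda$-Lipschitz and within $\epsilon/2$ of $g^{(p)}$. Both properties persist when we take its part of parity $(-1)^p$. Let $g_1$ be an even $p$-fold primitive of that part.

Let $\chi$ be an even mollifier and $f_\chi=(g*\chi)(|\cdot|)$. Apply (10) to $g_1*\chi$ with $k=p+1$, and to $(g-g_1)*\chi$ with $k=p$. This gives
$$\|D^pf_\chi(y)-D^pf_\chi(y')\|\le\lambda\delta+\epsilon=\delta^\alpha.$$
So $[f_\chi]_\beta\le1$. As the support of $\chi$ shrinks, $f_\chi\to f$ locally uniformly, and the Arzelà–Ascoli theorem gives $[f]_\beta\le1$. $\square$

**Proof of Theorem 4.** If $F$ is feasible in (1), then $z\mapsto\partial_t^jF(0,z\mathbf e)$ is feasible in the problem (5) of order $\beta-j$. Conversely, a feasible $g$ in (5) may be replaced by its even part, and then $F(t,y)=g(|y|)$ is feasible in (1) by Lemma 5. This proves (5) and $\kappa_{\beta,j}\le\kappa_{\beta-j,0}$. Positivity is in Lemma 2. For $\beta\le1$, the function $(1-|z|)_+^\beta$ attains the upper bound $1$.

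Let $\beta$ be an integer. By Descartes' rule of signs, a nonzero polynomial with $N$ monomials has at most $N-1$ positive zeros, counted with multiplicity. Hence $Q$ exists and is unique, and its prescribed zeros are simple and are its only positive zeros.

Define $\sigma(\cos\theta)=\operatorname{sign}\sin\{(\beta+1)\theta\}$ for $\theta\in(0,\pi)$, and $\sigma=0$ outside $(-1,1)$. Then $\operatorname{sign}Q=\sigma$ on $(0,1)$, and $\sigma$ has parity $(-1)^\beta$. Moreover,
$$\int_{-1}^1z^i\sigma(z)\,dz=0,\qquad0\le i<\beta.\tag{12}$$
Indeed, $\cos^i\theta\sin\theta$ is a sine polynomial of degree at most $\beta$, whereas the square wave has only frequencies at least $\beta+1$. By parity, the integral over $(0,1)$ also vanishes for $i=\beta-2,\beta-4,\dots$. Thus
$$\int_0^1|Q|=\int_0^1\frac{z^{\beta-1}}{(\beta-1)!}\,\sigma(z)\,dz,$$
which is the right side of (6).

For even $g$ with $[g]_\beta<\infty$, consider $\sum_{k<\beta}(-1)^kg^{(k)}Q^{(\beta-1-k)}$. By parity, it equals $g(0)$ at zero. Its derivative is $(-1)^{\beta-1}g^{(\beta)}Q$ almost everywhere. Therefore
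$$\sum_{k<\beta}c_kg^{(k)}(1)-g(0)=(-1)^{\beta-1}\int_0^1g^{(\beta)}Q.\tag{13}$$
This gives $\kappa_{\beta,0}\le\int_0^1|Q|$.

By (12), the $\beta$-fold primitive of $\sigma$ that vanishes to the left of $-1$ also vanishes to the right of $1$, and it is even. Up to normalization, it is the perfect B-spline of [21]. By (13), its value at zero has modulus $\int_0^1|Q|$, which proves (6). Applying (13) to $g(z)=F(0,z\mathbf e)$ proves the assertion about (2). $\square$

**Proof of Corollary 1.** We have $v_n\le n^{-1}\sum_{|k|<n}|\rho_\varepsilon(k)|$. This is bounded by a negative power of $n$, so it is $o(\Theta_{n,0})$. Apply Theorem 3 and Lemma 1. $\square$

**Proof of Corollary 2.** Extend $\rho_\varepsilon$ to the real line by the same formula. The function $z\mapsto\{\rho_\varepsilon(z)-\rho_\varepsilon(n)\}_+$ is even, continuous, convex on $[0,\infty)$ and zero at infinity. By Pólya's criterion it is positive definite. Hence $v_n^*\ge\rho_\varepsilon(n)$.

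Splitting the lags at $N=n/(\ln n)^{\gamma+1}$ gives
$$v_n\le\rho_\varepsilon(N)+\frac{2N+1}n\sim(\ln n)^{-\gamma}.$$
Since $v_n^*\le v_n$, both are equivalent to $(\ln n)^{-\gamma}$, and Theorem 3 applies. $\square$
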